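# Strong Duality with Sparse and Bounded Prices in Distributionally Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Gao and Teo (2018) rank the arcs of a network by the dual prices of a completely positive program, which computes worst-case expected performance from two moments of demand. Their main theorem states that, under two regularity conditions, this program has no duality gap. We study how many nonzero prices, and how large, are needed to close the gap.

Consider process flexibility on the complete network with $m$ products and $n$ plants, capacities $c_i$, demand standard deviations $\sigma_j$ and any feasible correlations. Once $k$ exceeds a constant multiple of $m+n$, some $k$ nonzero arc prices leave a gap of order at most $(m+n)(\sum_j\sigma_j)^2/(k\sum_i c_i)$. The priced arcs form a design with the same guarantee. The order is tight, in an explicit range of $k$, for uncorrelated demands with bounded coefficients of variation and $n\ge m$ equal plants with twice the mean demand in capacity. The bound fails on general networks.

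For the whole class of bounded models in their paper, and with neither regularity condition, constraint multipliers of size $\rho$ leave a gap of $O(\rho^{-1/3})$. This exponent is optimal. For process flexibility the optimal rate is $1/\rho$.

*Key words:* Strong Duality, Copositive Program, Sparse Dual Prices, Moment Ambiguity, Process Flexibility

## 1. Introduction

A firm that lets every plant make every product can absorb large swings in demand, but it pays for each plant–product link. Since Jordan and Graves (1995), the usual advice has been to build only a few links. The difficulty lies in choosing them.

Yan, Gao and Teo (2018), henceforth YGT, let dual prices make this choice. They write worst-case expected performance as a completely positive program with one constraint per arc, and repeatedly remove the arc with the smallest price. The method rests on their Theorem 2, which excludes a duality gap under two conditions:

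- (i) the moment matrix is interior to the completely positive cone;
- (ii′) the feasible solutions, without their slack variables, span the space and include a strictly positive vector.

A zero gap leaves two practical questions open. Must every arc carry a price before the dual is accurate? And how large must the multipliers be? Consider the first process flexibility example of YGT, with five plants of capacity 30 and five products with mean 30 and standard deviation 12. Both conditions hold. Yet we show that on the full network, where the method starts, the copositive dual has no optimal solution.

We strengthen the theorem in both directions. First, we bound the *number* of prices. On the complete network with $L$ nodes and total capacity $C$, and for $k\ge1440L$, the gap left by $k$ nonzero arc prices is
$$O\Big(\frac{L}{k}\cdot\frac{(\sum_j\sigma_j)^2}{C}\Big).$$
Demands may be unbounded, heterogeneous and arbitrarily correlated, and supply need not match demand. We prove a matching lower bound for a family of uncorrelated instances (Theorem 2), and we show that completeness of the network cannot be dropped (Proposition 4). For other networks, Proposition 1 converts any nonnegative price vector into a sparse one at a controlled cost.

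Second, we bound the *size* of the multipliers. For every model satisfying the standing assumptions of YGT, constraint multipliers bounded by $\rho$ leave a gap of $O(\rho^{-1/3})$ (Theorem 1). This implies their Theorem 2 with both conditions removed. A two-node network shows that the exponent is optimal even when both conditions hold (Proposition 2).

Section 2 discusses earlier work. Section 3 treats the general model, Section 4 the two applications of YGT, and Section 5 concludes. Proofs are collected in the Appendix. Results of YGT are numbered as in their manuscript.

## 2. Literature Review

**(1) Process Flexibility**

Chou et al. (2010) obtained sparse structures by constraint sampling. Chou et al. (2011) used expanders to show that, in balanced systems with bounded demand, $O(n/\epsilon)$ arcs lose at most a fraction $\epsilon$ of sales. For independent bounded demands, Chen et al. (2015) reduced the average degree to $O(\ln(1/\epsilon))$, and Chen et al. (2018) extended this to general production systems. Li et al. (2026) proved that random regular graphs are asymptotically optimal, with guarantees that cover a class of heterogeneous and correlated bounded demands. Wang and Zhang (2015) gave moment-based bounds for the $k$-chain in symmetric systems.

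Thus a loss inversely proportional to the degree is known for bounded demands. Our bound needs no bound on the support, and it identifies $(\sum_j\sigma_j)^2/C$ as the governing quantity. Its proof uses a weighted form of the random expander argument of Pinsker (1973). The lower bounds use the two-point distributions of Scarf (1958) and the induced-matching obstruction of Goel et al. (2012).

**(2) Conic Programming Approach**

Burer (2009) represented mixed-binary quadratic programs over the completely positive cone. Natarajan et al. (2011) carried this over to random objectives, and Unluturk et al. (2026) treat maxima of random quadratics.

For deterministic programs with a bounded feasible region, Brown et al. (2022) proved that the copositive dual has no gap, using a result of Kim and Kojima (2021). Cifuentes et al. (2023) are closest to Theorem 1. They exhibit a dual Slater point, construct $\epsilon$-optimal dual solutions in closed form, and give an example without an optimal one. Their Slater argument adapts to the moment problem, so we do not claim the bare absence of a gap as new. Emine and Ghaddar (2026) obtain dual attainment for biclique problems through an exact penalty.

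We know of no earlier matching bounds on the size of the multipliers, or on the number of nonzero prices, for the moment problem. The successive square roots behind our exponent resemble those in Sturm (2000).

## 3. The Distributionally Robust Model and Its Dual Prices

For a demand vector $d\in\mathbb R^m_+$, let
$$
\begin{aligned}
Z(d)=\max\ & f(d,x)\\
\text{s.t. }& Ax=b,\quad x\ge0,\quad x_i\in\{0,1\}\ \ (i\in\mathcal B),\\
& g_h(x):=\ell_h(x)\hat\ell_h(x)=0\quad(h\in\mathcal H).
\end{aligned}\tag{1}
$$
Here $f$ is affine in each argument, and $\ell_h,\hat\ell_h$ are affine. This covers the general formulation of YGT, where $f=d^{\mathsf T}x$, and their applications, where some coefficients are deterministic. In a network, $\mathcal H$ indexes the arcs. We keep their standing assumptions.

**A1.** The set $\Phi=\{x\ge0:Ax=b\}$ lies in the unit cube, and all $\ell_h,\hat\ell_h$ are nonnegative on $\Phi$.

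**A2.** The moment matrix $M=\begin{pmatrix}1&\mu^{\mathsf T}\\ \mu&\Sigma\end{pmatrix}$ is completely positive.

**A3.** Problem (1) is feasible.

### 3.1. The Conic Pair

Put $r(x)=Ax-b$. The primal value $Z_C$ is the maximum of the linearization of $f$ over completely positive matrices indexed by $(1,d,x)$. The $(1,d)$ block must equal $M$, and the linearizations of $r_i$, $r_i^2$, $x_i(1-x_i)$ for $i\in\mathcal B$, and $g_h$ must vanish.

Write $q(d)=(1,d)^{\mathsf T}Q(1,d)$. The dual value $Z_{CD}$ is the infimum of $Q\bullet M$ over $(Q,\lambda,\beta,\eta,\Gamma)$ such that
$$
q(d)-f(d,x)+\sum_i\big(\lambda_ir_i(x)+\beta_ir_i(x)^2\big)+\sum_{i\in\mathcal B}\eta_ix_i(1-x_i)+\sum_{h\in\mathcal H}\Gamma_hg_h(x)\ge0
\tag{2}
$$
for all $d,x\ge0$. Condition (2) says that the matrix of this quadratic is copositive. These are programs (9) and (11) of YGT, up to an invertible linear change of multipliers. We call $\Gamma$ the vector of *arc prices*.

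Let $\mathcal P$ be the set of distributions on $\mathbb R^m_+$ for which $M-\mathbf E[(1,d)(1,d)^{\mathsf T}]$ is completely positive. It contains every distribution with the given moments. Each member has mean $\mu$ and covariance at most $\Sigma-\mu\mu^{\mathsf T}$ in the semidefinite order. The remainder accounts for variance carried by vanishingly rare demands, as in the limiting construction of Natarajan et al. (2011). For a function $U$ of demand, set
$$\mathcal W[U]=\sup_{P\in\mathcal P}\mathbf E_P\,U(d).$$

### 3.2. Strong Duality

We measure the gap under two restrictions on the dual solution:
$$
\begin{aligned}
G_0(k)&=\inf\{Q\bullet M:\ (2),\ \Gamma\text{ has at most }k\text{ nonzero entries}\}-Z_C,\\
G_\infty(\rho)&=\inf\{Q\bullet M:\ (2),\ \|(\lambda,\beta,\eta,\Gamma)\|_\infty\le\rho\}-Z_C.
\end{aligned}
$$
Let $v(\Gamma)$ be the infimum of the dual with $\Gamma$ held fixed. For $R\subseteq\mathcal H$, let $Z^R(d)$ be the value of (1) with $\mathcal H$ replaced by $R$. Finally, let
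$$Z_\Gamma(d)=\max\Big\{f(d,x)-\sum_h\Gamma_hg_h(x):\ x\in\Phi,\ x_i\in\{0,1\}\ (i\in\mathcal B)\Big\}.$$

**THEOREM 1.** *Assume A1–A3.*

*(a) $Z_C=Z_{CD}=\mathcal W[Z]$. Moreover, $v(\Gamma)=\mathcal W[Z_\Gamma]$ for every $\Gamma$, and*
$$G_0(k)=\min_{|R|\le k}\mathcal W[Z^R]-\mathcal W[Z].$$

*(b) There are constants $K$ and $\rho_0$, depending on (1) but not on $M$, such that*
$$G_\infty(\rho)\le K\operatorname{tr}(M)\,\rho^{-1/3}\qquad(\rho\ge\rho_0).$$
*Arc prices equal to $\rho^{1/3}$ suffice. If $M$ is interior, $Q$ can be kept bounded as $\rho\to\infty$.*

By part (a), closing the gap with $k$ prices is the same problem as finding an efficient $k$-arc structure. For part (b), we first repair the linear constraints and then the quadratic ones. With arc prices $\gamma$, the two steps cost $\gamma^2/\rho$ and $1/\gamma$, which balance at $\gamma=\rho^{1/3}$.

### 3.3. From Prices to Sparse Structures

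Propositions 2 and 5 of YGT bound the effect of deleting one arc, given an optimal dual solution. The next bound needs no optimal solution and deletes many arcs at once. Its hypothesis holds in both applications.

**PROPOSITION 1.** *Suppose each $g_h$ depends only on the binary variables, and equals $0$ or $1$ whenever the linear and binary constraints hold. Then, for all $\Gamma\ge0$ and integers $k\ge1$,*
$$G_0(k)\le v(\Gamma)-Z_C+\frac{|\mathcal B|\ln2}{k}\,\|\Gamma\|_1 .$$

The proof samples arcs in proportion to their prices, in the spirit of Chou et al. (2010).

## 4. Applications

### 4.1. The Roving Team Deployment Problem

Take the deployment model (14) of YGT with two nodes and the single arc $(1,2)$. The objective is $f=\sum_jd_j(1-y_j)$, the vectors $y,z$ are binary, and the constraints are
$$y+s^{(1)}=\mathbf 1,\qquad z+s^{(2)}=\mathbf 1,\qquad -y+z+s=0,\qquad (1-y_2+z_2)(1-z_1)=0.$$
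Then $Z(d)=\max(d_1,d_2)$. Demand ranges over $\mathbb R^2_+$, as in the general model to which their Theorem 2 applies, rather than over $\{0,1\}^2$.

**PROPOSITION 2.** *Let the two demands be uncorrelated, each with mean $2$ and variance $2$. Conditions (i) and (ii′) hold, and*
$$G_\infty(\rho)\ge\tfrac{3}{32}\rho^{-1/3}\qquad(\rho\ge8).$$
*Moreover, for $\gamma\ge1$, every dual solution with arc price $|\Gamma|\le\gamma$ has gap at least $1/(4\gamma)$.*

Hence a gap of $\epsilon$ can require multipliers of order $\epsilon^{-3}$ and an arc price of order $\epsilon^{-1}$. Theorem 1(b) achieves both orders.

### 4.2. The Process Flexibility Problem

There are $n$ plants with capacities $c_i>0$ and $m$ products. Model (19) of YGT has $f=-d^{\mathsf T}y-c^{\mathsf T}z$ with $y,z$ binary. The linear constraints are $y+s^{(1)}=\mathbf 1$ and $z+s^{(2)}=\mathbf 1$. Each arc contributes $g_{ij}=(1-z_i)(1-y_j)$.

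Thus $Z=-\mathrm{Sales}$, where $\mathrm{Sales}(d)$ is the maximum flow. We write $\mathrm{Sales}^R$ when only the arcs in $R$ are available, and $\mathrm{Sales}_\Gamma$ when arc $(i,j)$ has capacity $\Gamma_{ij}$. Put
$$L=m+n,\quad C=\sum_ic_i,\quad D=\sum_j\mu_j,\quad \sigma_j^2=\Sigma_{jj}-\mu_j^2,\quad V=\sum_j\sigma_j .$$

#### 4.2.1. The Size of the Prices

In this model an arc price acts as an arc capacity.

**PROPOSITION 3.** *Let $\Gamma\ge0$ on any bipartite network.*

*(a) $v(\Gamma)=\mathcal W[-\mathrm{Sales}_\Gamma]$. In particular, $\Gamma_{ij}=c_i$ gives $v(\Gamma)=Z_C$. Deleting any set $R'$ of arcs raises $Z_C$ by at most $v(\Gamma)-Z_C+\sum_{(i,j)\in R'}\Gamma_{ij}$.*

*(b) Fixing $\lambda=0$, $\eta=0$ and all $\beta_i=\rho>0$ raises the infimum $v(\Gamma)$ by at most $\sum_w\Gamma_w^2/(4\rho)$, where $\Gamma_w$ is the total price at node $w$. Hence $G_\infty(\rho)=O(1/\rho)$.*

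*(c) Suppose the network is complete, $m\ge2$ and $C=D$. Suppose the demands are uncorrelated, with common mean $\bar\mu$ and common standard deviation $0<\sigma<\bar\mu\sqrt m/2$. Then $M$ is interior and*
$$G_\infty(\rho)\ge\frac{(m-1)\sigma^2}{16\rho}\qquad(\rho\ge\sigma\sqrt m/4).$$
*In particular, the dual has no optimal solution.*

Part (c) covers the five-plant example in the Introduction. Part (a) supplies an arc-deletion bound that remains meaningful there.

#### 4.2.2. The Number of Prices

**THEOREM 2.** *Let the network be complete.*

*(a) For all capacities, all moments satisfying A2 and every integer $k\ge1440L$,*
$$G_0(k)\le8000\,\frac Lk\,\frac{V^2}{C}.\tag{3}$$
*More strongly, there is a set $R$ of at most $k$ arcs, depending only on $(c,\mu,\sigma)$, with the following property. For every nonnegative demand with means $\mu_j$ and standard deviations at most $\sigma_j$, the expected loss $\mathbf E[\mathrm{Sales}-\mathrm{Sales}^R]$ is at most the right side of (3).*

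*(b) Suppose the demands are uncorrelated, with $\mu_j>0$ and $0<\sigma_j\le\nu\mu_j$. Put $V_2=\sum_j\sigma_j^2$ and $c_{\max}=\max_ic_i$. If $kc_{\max}\ge(\nu+\nu^2)D$, then*
$$G_0(k)\ge\frac{V^2}{12kc_{\max}}-\frac12\Big(\sqrt{V_2+(C-D)^2}-(C-D)\Big).\tag{4}$$
*In particular, if $m\le n$, the capacities are equal, $C\ge2D$ and $(\nu+\nu^2)n/2\le k\le nV^2/(12V_2)$, then*
$$G_0(k)\ge\frac1{48}\,\frac Lk\,\frac{V^2}{C}.$$

When the $\sigma_j$ are equal, the last range extends to one twelfth of all arcs. Balanced systems are covered as well. For $m=n$, equal plants, $C=D$ and identical uncorrelated products with coefficient of variation $\nu$, bound (4) matches the order of (3) for $(\nu+\nu^2)n\le k\le\nu n^{3/2}/12$.

The structure $R$ is a union of three weighted expanders. The first connects products to capacity in proportion to their standard deviations, and the second in proportion to their means. The third connects plants to products of low relative variability, so that idling a plant requires a large demand deviation. By Proposition 3, the prices $\Gamma_{ij}=c_i$ on $R$ and zero elsewhere satisfy (3). They are therefore sparse and bounded at once.

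The assumption that all arcs are available is needed.

**PROPOSITION 4.** *There is $c_0>0$ such that, for infinitely many $L$, some bipartite network with $L$ nodes, unit capacities and the moments of a $0$–$1$ demand satisfies $V^2/C\le L/c_0$ and*
$$G_0(k)\ge c_0L\qquad\text{for all }k\le L^{1+c_0/\ln\ln L}.$$

## 5. Concluding Remark

Strong duality for the moment model holds in a quantitative form. The multipliers needed for a gap of $\epsilon$ have size of order $\epsilon^{-3}$ in the worst case, and $\epsilon^{-1}$ for process flexibility. On the complete flexibility network, $O(L+LV^2/(\epsilon C))$ nonzero arc prices suffice.

We have not optimized the constants in Theorem 2, which describes scaling in large systems. All our bounds concern the exact copositive dual. Whether its doubly nonnegative approximation obeys (3) is left open, as is the performance of the greedy deletion rule of YGT.

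## Appendix A: Proofs

Throughout, $|\cdot|$ is the Euclidean norm of a vector. We use two published facts.

- *Hoffman (1952).* The distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.
- *Dickinson (2010).* A sum $\sum_kw_kw_k^{\mathsf T}$ is interior to the completely positive cone if the $w_k\ge0$ span the space and one of them is strictly positive.

Theorem 1 needs two lemmas. The first is classical moment duality (cf. Isii 1962), in a form that includes boundary moments.

**LEMMA 1.** *For Lipschitz $U:\mathbb R^m_+\to\mathbb R$,*
$$\mathcal W[U]=\inf\{Q\bullet M:\ q\ge U\text{ on }\mathbb R^m_+\}.$$
*The supremum defining $\mathcal W[U]$ is attained by a finitely supported distribution. The infimum is attained if $M$ is interior.*

*Proof:* For $w=(\tau,d)\ge0$, put $\hat U(w)=\tau^2U(d/\tau)$ if $\tau>0$, and $\hat U(w)=0$ otherwise. This function is continuous and homogeneous of degree two.

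Let $\mathcal K$ be the convex cone generated by $(0,-1)$ and the points $(ww^{\mathsf T},\hat U(w))$ with $w\ge0$, $|w|=1$. The generators form a compact set on which $(X,z)\mapsto\operatorname{tr}X-\epsilon z$ is positive for small $\epsilon>0$. Hence $\mathcal K$ is closed. The function $\omega(X)=\max\{z:(X,z)\in\mathcal K\}$ is therefore closed, concave, positively homogeneous and finite on the completely positive cone.

In a representation of $(M,\omega(M))$, the terms with $\tau>0$ define a finitely supported member of $\mathcal P$ with expected value $\omega(M)$. Conversely, let $P\in\mathcal P$. Then $\mathbf E_P(ww^{\mathsf T},U(d))\in\mathcal K$, where $w=(1,d)$. The remainder of $M$ is a sum of terms with $\tau=0$, on which $\hat U$ vanishes. Thus $\omega(M)=\mathcal W[U]$.

Now $\omega$ is the infimum of its linear majorants, and the infimum is attained at interior points (Rockafellar 1970, Corollary 13.2.1 and Theorem 23.4). A matrix $Q$ defines such a majorant exactly when $w^{\mathsf T}Qw\ge\hat U(w)$ for all $w\ge0$. By continuity, this means $q\ge U$. Q.E.D.

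**LEMMA 2.** *Let $R\subseteq\mathcal H$, and let $\mathcal Y^R$ be the feasible set defining $Z^R$. Let $\varphi(d,x)$ be a quadratic polynomial that is affine in $d$. Put*
$$U(d)=\max_{x\in\mathcal Y^R}\varphi(d,x),\qquad g(x)=\sum_{i\in\mathcal B}x_i(1-x_i)+\sum_{h\in R}g_h(x).$$
*There is a constant $K$ such that, for $\gamma\ge1$, $\rho\ge K\gamma$ and all $d,x\ge0$,*
$$\varphi(d,x)-\gamma g(x)-\rho|r(x)|^2\le U(d)+K(1+|d|^2)\Big(\frac1\gamma+\frac{\gamma^2}\rho\Big).$$

*Proof:* Below, $K_1,K_2,\dots$ depend only on (1), $R$ and $\varphi$. By Hoffman's bound there is $\bar x\in\Phi$ with $\delta:=|x-\bar x|\le K_1|r(x)|$. Since $\Phi$ is bounded,
$$\varphi(d,x)\le\varphi(d,\bar x)+K_2(1+|d|)\delta+K_2\delta^2,\qquad g(x)\ge g(\bar x)-K_2(\delta+\delta^2).$$

Each term of $g$ is a product of two affine functions that are nonnegative on $\Phi$. In each product choose the factor that is smaller at $\bar x$, and let $\ell$ be the sum of the chosen factors. Then $\ell(\bar x)\le K_3\sqrt{g(\bar x)}$, and the face $\{\ell=0\}$ of $\Phi$ lies in $\mathcal Y^R$.

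If this face is nonempty, Hoffman's bound gives $\operatorname{dist}(\bar x,\mathcal Y^R)\le K_4\ell(\bar x)$. If it is empty, $\ell$ has a positive minimum on $\Phi$, and the same inequality follows from boundedness and A3. There are finitely many choices of $\ell$, so
$$\varphi(d,\bar x)\le U(d)+K_5(1+|d|)\sqrt{g(\bar x)}.$$

The left side of the claim, minus $U(d)$, is therefore at most
$$\Big[K_5(1+|d|)\sqrt{g(\bar x)}-\gamma g(\bar x)\Big]+\Big[2K_2(\gamma+|d|)\delta+2K_2\gamma\delta^2-\rho\delta^2/K_1^2\Big].$$
The first bracket is at most $K_5^2(1+|d|)^2/(4\gamma)$. For $\rho\ge4K_1^2K_2\gamma$, the second is at most $2K_1^2K_2^2(\gamma+|d|)^2/\rho$. Q.E.D.

**Proof of Theorem 1.** Take $R\subseteq\mathcal H$ and a quadratic $q_0\ge Z^R$. Apply Lemma 2 with $\varphi=f$. It shows that (2) holds for
$$\lambda=0,\quad\beta_i=\rho,\quad\eta_i=\gamma,\quad\Gamma=\gamma\mathbf 1_R,\quad Q=Q_0+K(1/\gamma+\gamma^2/\rho)I.\tag{5}$$
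Set $\gamma=\rho^{1/3}$ and let $\rho\to\infty$. By Lemma 1, the infimum of the dual over prices supported in $R$ is at most $\mathcal W[Z^R]$. Conversely, for such prices, evaluating (2) on $\mathcal Y^R$ gives $q\ge Z^R$. So the infimum equals $\mathcal W[Z^R]$, and in particular $Z_{CD}=\mathcal W[Z]$.

The same argument, with $R=\emptyset$ and $\varphi=f-\sum_h\Gamma_hg_h$, gives $v(\Gamma)=\mathcal W[Z_\Gamma]$.

Next take a finitely supported $P\in\mathcal P$ attaining $\mathcal W[Z]$, and optimal solutions $x(d)$ of (1). Add the remainder of $M$, padded with zeros, to the moment matrix of $(1,d,x(d))$. The result is primal feasible and has value $\mathcal W[Z]$. With weak duality, $\mathcal W[Z]\le Z_C\le Z_{CD}=\mathcal W[Z]$. This proves (a).

For (b), use (5) with $R=\mathcal H$ and $\gamma=\rho^{1/3}$, and take the infimum over $Q_0$. The gap is at most $2K\operatorname{tr}(M)\rho^{-1/3}$. If $M$ is interior, one optimal $Q_0$ serves for all $\rho$. Q.E.D.

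**Proof of Proposition 1.** For $\Gamma=0$ take $R=\emptyset$. Otherwise let $R$ consist of $k$ independent draws from $\Gamma/\|\Gamma\|_1$, and put $\delta=|\mathcal B|\ln2\,\|\Gamma\|_1/k$.

Consider a binary pattern that extends to a point of $\Phi$ and has $\sum_h\Gamma_hg_h>\delta$. It satisfies all the drawn constraints with probability less than $e^{-k\delta/\|\Gamma\|_1}=2^{-|\mathcal B|}$. Hence some $R$ excludes all such patterns. For this $R$ we have $Z^R\le Z_\Gamma+\delta$, and Theorem 1(a) applies. Q.E.D.

The lower bounds on $G_\infty$ come from taking expectations in (2). If $(d,x)\ge0$ is a finitely supported random pair and $d$ has moment matrix $M$, every dual solution satisfies
$$Q\bullet M\ge\mathbf E\Big[f-\sum_i(\lambda_ir_i+\beta_ir_i^2)-\sum_{i\in\mathcal B}\eta_ix_i(1-x_i)-\sum_h\Gamma_hg_h\Big].\tag{6}$$

**Proof of Proposition 2.** Fix $0<t\le1/2$. Let $u=2+1/t$ with probability $t^2/(1+t^2)$, and $u=2-t$ otherwise. Then $u$ has mean $2$ and variance $1$. Let $\varepsilon$ be an independent uniform sign, and set $d=(u+\varepsilon,u-\varepsilon)$.

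This demand is strictly positive and has the stated moments, so $M$ is interior. The feasible points $(y,z)=(1,1,1,1)$, $(1,0,1,0)$, $(1,1,0,0)$ and $(0,1,0,0)$ verify (ii′). We have $\mathbf EZ=3$. Also $Z=\frac12(d_1+d_2)+\frac12|d_1-d_2|$, and $\mathbf E(d_1-d_2)^2\le4$ on $\mathcal P$. Hence $Z_C=3$.

For $0\le\delta\le1/2$, choose $x$ as follows. In every case $s^{(2)}=\mathbf 1-z$ and $s=y-z$.

| Event | $y$ | $z$ | $s^{(1)}$ | $g$ | $f-Z$ |
|---|---|---|---|---|---|
| $u=2+1/t$ | $(0,0)$ | $(0,0)$ | $(1,1)$ | $1$ | $1+1/t$ |
| $u=2-t,\ \varepsilon=1$ | $(0,1+\delta)$ | $(0,0)$ | $(1,0)$ | $-\delta$ | $-\delta(1-t)$ |
| $u=2-t,\ \varepsilon=-1$ | $(1,\delta)$ | $(1,0)$ | $(0,1-2\delta)$ | $0$ | $-\delta(3-t)$ |

The only nonzero linear residual is $y_2+s^{(1)}_2-1$, which takes the values $0,\delta,-\delta$. Its mean is zero and its mean square is at most $\delta^2$. The only nonzero binary residual satisfies $|\mathbf E\,y_2(1-y_2)|\le\delta^2$. Furthermore,
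$$\mathbf Eg=\frac{t^2-\delta/2}{1+t^2},\qquad \mathbf E[f-Z]=\frac{t+t^2-\delta(2-t)}{1+t^2}.$$

Take $\delta=2t^2$ and $t\le1/8$. Then $\mathbf Eg=0$ and
$$\mathbf E[f-Z]=\frac{t(1-t)(1-2t)}{1+t^2}\ge\frac t2.$$
By (6), $G_\infty(\rho)\ge t/2-8\rho t^4$. The choice $t=\rho^{-1/3}/4$ gives the first claim.

With $\delta=0$, (6) gives a gap of at least $t-\gamma t^2$. The choice $t=1/(2\gamma)$ gives the second. Q.E.D.

**Proof of Proposition 3.** (a) The max-flow min-cut theorem gives $Z_\Gamma=-\mathrm{Sales}_\Gamma$, so Theorem 1(a) applies. An arc capacity of $c_i$ never restricts the flow. Removing $R'$ from a flow that respects the capacities $\Gamma$ loses at most $\sum_{R'}\Gamma_{ij}$.

(b) Given $x\ge0$, truncate $y$ and $z$ at $1$ to obtain $\bar y$ and $\bar z$. Let $a_w$ be the amount cut off at node $w$. Then $0\le a_w\le|r_w(x)|$ and
$$(1-z_i)(1-y_j)\ge(1-\bar z_i)(1-\bar y_j)-a_i-a_j.$$
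A multi-affine function on a cube is minimized at a vertex. Therefore
$$-f+\sum_{ij}\Gamma_{ij}g_{ij}+\rho|r|^2\ge\mathrm{Sales}_\Gamma(d)+\sum_w(\rho a_w^2-\Gamma_wa_w)\ge\mathrm{Sales}_\Gamma(d)-\sum_w\frac{\Gamma_w^2}{4\rho}.$$
Now apply Lemma 1.

(c) Let $\varepsilon$ be a uniform sign, and let $\mathbf e$ be an independent, uniformly chosen coordinate vector. Put
$$\xi=\sqrt m\,\mathbf e-\mathbf 1/\sqrt m,\qquad d=\bar\mu\mathbf 1+\sigma(\xi+\varepsilon\mathbf 1/\sqrt m).$$
Then $\mathbf E\xi=0$, $\mathbf 1^{\mathsf T}\xi=0$ and $|\xi|^2=m-1$. The demand is strictly positive with covariance $\sigma^2I$, so $M$ is interior.

Expected sales are $C-\sigma\sqrt m/2$. This is the worst case, since $\mathbf E(C-\mathbf 1^{\mathsf T}d)^+=\frac12\mathbf E|C-\mathbf 1^{\mathsf T}d|\le\sigma\sqrt m/2$ on $\mathcal P$.

Let $\delta=\sigma/(4\rho)\le1/\sqrt m$. If $\varepsilon=1$, take the feasible solution with $y=0$ and $z=\mathbf 1$. If $\varepsilon=-1$, take $y=\mathbf 1-\delta\xi\ge0$, $s^{(1)}=0$, $z=0$ and $s^{(2)}=\mathbf 1$. All $r_w$ and all $g_{ij}$ have mean zero, and
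$$\mathbf Ef=Z_C+\frac{\delta\sigma(m-1)}2,\qquad \mathbf E|r|^2=\sum_j|\mathbf E\,y_j(1-y_j)|=\frac{\delta^2(m-1)}2.$$
By (6), $G_\infty(\rho)\ge\frac{m-1}2(\delta\sigma-2\rho\delta^2)=(m-1)\sigma^2/(16\rho)$. Q.E.D.

For Theorem 2 we need a weighted expander. For a vector $p$, write $p(S)=\sum_{j\in S}p_j$.

**LEMMA 3.** *Let $p,p'$ be probability vectors on finite sets $I,I'$ with $|I|+|I'|\le L$. Let $\Delta\ge8$ be an integer and $\kappa=8/\Delta$. There is $R\subseteq I\times I'$ with $|R|\le3\Delta L$ such that*
$$R\cap(S\times T)=\emptyset\quad\Longrightarrow\quad p(S)\,p'(T)\le\kappa\,(1-p'(T)).$$

*Proof:* Lay out the elements of $I$ as consecutive subintervals of $[0,1]$ with lengths $p_j$. Cut $[0,1]$ into $L$ equal *left cells*. An element *meets* a cell if they overlap in positive length, and there are at most $L+|I|$ such incidences. Define right cells from $p'$ in the same way.

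Each left cell picks $\Delta$ right cells, independently and uniformly. For each pick, put into $R$ all pairs of elements that meet the two cells. Then
$$\mathbf E|R|\le\Delta(L+|I|)(L+|I'|)/L\le\tfrac94\Delta L,$$
so $|R|\le3\Delta L$ with probability at least $1/4$.

Consider a set $X$ of $a=sL$ left cells and a set $Y$ of $a'=uL$ right cells, and put $t=1-u$. Call $(X,Y)$ *bad* if $st>\kappa u$ and all picks of $X$ fall in $Y$. This requires $a\ge1$ and $1\le a'<L$. A given pair with $st>\kappa u$ is bad with probability $e^{-\omega}$, where $\omega=\Delta a\ln(1/u)$.

We use $\ln(1/u)\ge t$ and $st>\kappa u$ three times. First, $\omega\ge\Delta stL>8a'$. Second, since $t\ln(1/t)\le u$,
$$\ln\binom L{a'}\le L\Big(u\ln\frac1u+t\ln\frac1t\Big)\le2L\,\frac ut\ln\frac1u\le\frac\omega4.$$
Third, since $\ln(ez)\le z$ for $z>0$,
$$\ln\frac es\le\ln\frac{et}\kappa+\ln\frac1u\le\Big(\frac\Delta8+1\Big)\ln\frac1u\le\frac\Delta4\ln\frac1u .$$
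The last display gives both $\ln\binom La\le a\ln(e/s)\le\omega/4$ and $\omega\ge4a$.

Consequently $\omega\ge\frac83(a+a')$. A bad pair of sizes $(a,a')$ exists with probability at most $e^{-\omega/2}\le e^{-4(a+a')/3}$. The sum over $a,a'\ge1$ is $(e^{4/3}-1)^{-2}<1/4$. So some outcome has $|R|\le3\Delta L$ and no bad pair.

Suppose $R\cap(S\times T)=\emptyset$. Let $X$ be the left cells that meet $S$, and $Y$ the right cells that do not meet $T$. All picks of $X$ fall in $Y$, so $st\le\kappa(1-t)$. Since $s\ge p(S)$ and $t\ge p'(T)$, the claim follows. Q.E.D.

**Proof of Theorem 2.** (a) If $V=0$ or $D=0$, demand is deterministic, and a basic optimal flow uses fewer than $L$ arcs. Assume therefore that $V,D>0$. Put $\Delta=\lfloor k/(9L)\rfloor\ge160$ and $\kappa=8/\Delta\le1/20$. Define the set of stable products
$$J=\{j:\ \mu_j>0,\ \sigma_j/\mu_j\le2V/D\}.$$
Every other product has $\mu_j\le\sigma_jD/(2V)$, so $\mu(J)\ge D/2$.

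Let $R$ be the union of the three arc sets that Lemma 3 gives for
$$(p,p')=(\sigma/V,\ c/C),\qquad(\mu/D,\ c/C),\qquad(c/C,\ \mu\mathbf 1_J/\mu(J)).$$
Then $|R|\le9\Delta L\le k$.

For a set $S$ of products, let $T$ be the set of plants with no $R$-neighbor in $S$. Put $t=c(T)/C$, $u=1-t$ and $B=\mu(J\setminus S)$. The three expansion properties read
$$t\,\sigma(S)\le\kappa uV,\qquad t\,\mu(S)\le\kappa uD,\qquad t\,\mu(J)\le(t+\kappa)B.\tag{7}$$

Let $\bar S$ be the complement of $S$. We have $\mathrm{Sales}=\min(\mathbf 1^{\mathsf T}d,C)$ and $\mathrm{Sales}^R=\min_S\{d(\bar S)+uC\}$. Hence
$$\mathrm{Sales}-\mathrm{Sales}^R=\max_S\psi(S),\qquad\psi(S)=\min\{d(S)-uC,\ tC-d(\bar S)\}.$$

Put $\xi=d-\mu$ and
$$X_1=\sum_{j:\,\sigma_j>0}\frac{\xi_j^2}{\sigma_j},\qquad X_2=\sum_{j\in J}\frac{\xi_j^2}{\mu_j}.$$
Then $\mathbf EX_1\le V$ and $\mathbf EX_2\le2V^2/D$. Almost surely, $\xi_j=0$ whenever $\sigma_j=0$. Fix such a realization and a set $S$ with $\psi=\psi(S)>0$. Note that $\psi\le tC$.

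*Case 1: $\mu(S)\le uC/2$.* Here $\xi(S)\ge\psi+uC/2$. By Cauchy–Schwarz, $\xi(S)^2\le\sigma(S)X_1$. The first inequality of (7) gives
$$t\,(\psi+uC/2)^2\le\kappa uVX_1 .$$
The left side is positive, so $u>0$. Using $tC\ge\psi$, the left side is at least
$$tu\psi C+\frac{u^2C\,(tC)}4\ge u\psi C\Big(t+\frac u4\Big)\ge\frac{u\psi C}4.$$
Therefore $\psi\le4\kappa VX_1/C$.

*Case 2: $\mu(S)>uC/2$.* The second inequality of (7) forces $u>0$ and $tC\le2\kappa D$. Also $uC<2D$. So this case occurs only if $C<2(1+\kappa)D\le2.1D$. The third inequality of (7) now gives
$$tC\le\frac{(tC+\kappa C)B}{\mu(J)}\le8.2\,\kappa B\le0.41B.$$
In particular $B>0$. Since $\psi>0$, we have $d(J\setminus S)<tC\le0.41B$, and so $|\xi(J\setminus S)|>0.59B$. Cauchy–Schwarz gives $0.59^2B\le X_2$. Hence $\psi\le8.2\kappa B\le24\kappa X_2$.

Combining the two cases, almost surely
$$\mathrm{Sales}-\mathrm{Sales}^R\le\frac{4\kappa VX_1}{C}+24\kappa X_2\,\mathbf 1\{C<2.1D\}.$$
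The expectation of the right side is at most $(4+24\cdot4.2)\kappa V^2/C\le840V^2/(\Delta C)$. Since $\Delta\ge\frac{160}{161}\cdot\frac k{9L}$, this is at most the right side of (3). The estimate holds for every member of $\mathcal P$, so Theorem 1(a) gives (3).

(b) Let $|R|\le k$, and let $u_j$ be the total capacity adjacent to product $j$. Then $\sum_ju_j\le kc_{\max}$. Put $a_j=2u_j+\sigma_j+\sigma_j^2/\mu_j$, so that $\sum_ja_j\le3kc_{\max}$.

Take independent demands, with $d_j=\mu_j+a_j$ with probability $\sigma_j^2/(\sigma_j^2+a_j^2)$ and $d_j=\mu_j-\sigma_j^2/a_j\ge0$ otherwise. They have moment matrix $M$. Since $a_j\ge2u_j$ and $a_j\ge\sigma_j$, we have $\mathbf E(d_j-u_j)^+\ge\sigma_j^2/(4a_j)$. Unmet demand is at least $\sum_j(d_j-u_j)^+$. By Cauchy–Schwarz,
$$\mathcal W[Z^R]\ge-D+\frac{V^2}{4\sum_ja_j}\ge-D+\frac{V^2}{12kc_{\max}}.$$

On the complete network, $Z=-\mathbf 1^{\mathsf T}d+(\mathbf 1^{\mathsf T}d-C)^+$. Total demand has variance at most $V_2$ on $\mathcal P$. Writing $z^+=(|z|+z)/2$, we obtain
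$$\mathcal W[Z]\le-D+\frac12\Big(\sqrt{V_2+(C-D)^2}-(C-D)\Big).$$
Subtracting proves (4).

Under the final hypotheses, $c_{\max}=C/n$ and $kc_{\max}\ge(\nu+\nu^2)D$. The subtracted term in (4) is at most
$$\frac{V_2}{4(C-D)}\le\frac{V_2}{2C}\le\frac{nV^2}{24kC}.$$
Hence $G_0(k)\ge nV^2/(24kC)$, and $n\ge L/2$ finishes the proof. Q.E.D.

**Proof of Proposition 4.** We use a construction of Fischer et al. (2002). For infinitely many $n$, there is a bipartite graph with $n$ vertices on each side whose edges are the disjoint union of $t=n^{\Omega(1/\ln\ln n)}$ induced matchings $E_1,\dots,E_t$, each of size $a=\Omega(n)$. Necessarily $t\le n^2/a=O(n)$.

Let the right vertices be plants of unit capacity and the left vertices be products. Give each plant one private product, and add $t$ isolated *indicator* products. Then $L=\Theta(n)$.

Draw $s$ uniformly from $\{1,\dots,t\}$. Put unit demand on the left vertices of $E_s$, on the private products of the plants not covered by $E_s$, and on indicator $s$. All other demands are zero. Let $M$ be the moment matrix of this distribution. Clearly $V^2/C=O(L)$.

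This distribution is the only member of $\mathcal P$. Indeed, the indicators sum to $1$, and every other demand is a fixed linear combination of them. These identities are null vectors of $M$, so they hold almost surely under every $P\in\mathcal P$. Distinct indicators have zero cross moment, so exactly one of them equals $1$. The means then fix the probabilities.

The whole network sells $n$ units in every scenario. Since $E_s$ is induced, in scenario $s$ a plant covered by $E_s$ can sell only along its arc in $E_s$. A structure $R$ therefore sells at most $n-a+|R\cap E_s|$. Averaging over $s$ and using Theorem 1(a) gives $G_0(k)\ge a-k/t$. This is at least $a/2$ whenever $k\le at/2=L^{1+\Omega(1/\ln\ln L)}$. Q.E.D.
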